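\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled, lined, linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\title{The cost of a prediction in online learning\\ with consistent oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{open}{Open Problem}

\newcommand{\ldim}{\mathsf{Ldim}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\build}{\textnormal{\texttt{Build}}}
\newcommand{\catch}{\textnormal{\texttt{Catch}}}

\begin{document}
\maketitle

\begin{abstract}
An online learner that reaches its hypothesis class only through a \emph{consistent oracle} predicts by evaluating functions that the oracle has returned. The algorithms of Assos et al.~(COLT'23) and of Kozachinskiy and Steifer (COLT'24) may evaluate $2^{\Theta(d)}$ functions in every round, where $d$ is the Littlestone dimension. We ask how many evaluations are needed just to make finitely many mistakes.

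For deterministic learners the answer is exactly $2^{d+1}-1$ per round, even on average over the rounds. Randomization lowers the cost of the worst round by less than a factor of two, but it lowers the average cost to $\Theta(d)$. Namely, for every $\delta>0$ we give a learner with $O(d)$ evaluations per round on average and $O((3+\delta)^d)$ expected mistakes, and we show that $d-O(\log d)$ evaluations are necessary.
\end{abstract}

\section{Introduction}

\paragraph*{Online learning with consistent oracle.}
In online learning, a learner is shown inputs one at a time. It guesses the binary label of each input and is then told the true label. The labels agree with some function from a hypothesis class $H$. Littlestone~\cite{lit} proved that the best possible bound on the number of mistakes is a combinatorial parameter of $H$, its Littlestone dimension $d$.

Littlestone's algorithm has to compute dimensions of subclasses of $H$. Assos et al.~\cite{assos} showed that much less access to $H$ is enough for a finite mistake bound. Their learner uses a \emph{consistent oracle}, which returns some function from $H$ that fits the examples so far, and a \emph{value oracle}, which evaluates a returned function on a given input. It makes $2^{O(d)}$ mistakes. Kozachinskiy and Steifer~\cite{ks} found a simpler learner with $O(256^d)$ mistakes and proved a lower bound of $3^d$.

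\paragraph*{The cost of a prediction.}
Both learners call the consistent oracle only $2^{O(d)}$ times in total. What they keep paying for is evaluation. Each prediction is a vote among up to $2^{\Theta(d)}$ functions, and this remains so long after the last mistake. Could a learner consult far fewer functions, perhaps at the price of many more mistakes?

We have not found this question in the literature. The closest result is due to Hanneke, Livni and Moran~\cite{hlm}. When $H$ is known, they achieve $O(d)$ mistakes with majority votes whose size is linear in the dual VC dimension, and hence is $O(2^d)$. Votes of bounded size also occur in stability theory, where they are used to define types~\cite{shelah}. These results choose the voters from a known class, and they give no lower bound for arbitrary ways of using evaluations. Hazan and Koren~\cite{hk} bound from below the total number of optimization and value calls needed for small regret in the agnostic setting. Attias, Hanneke and Ramaswami~\cite{ahr,ahr2} study tradeoffs between mistakes and calls to ERM or realizability oracles, and Li~\cite{li} separates deterministic from randomized learners by the number of ERM calls in a transductive problem.

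\paragraph*{Our results.}
Call a learner \emph{successful} if it makes finitely many mistakes with probability $1$ whenever the Littlestone dimension is at most $d$. The table gives the least number of evaluations per round that a successful learner needs.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & in the worst round & on average over the rounds\\ \hline
deterministic & exactly $2^{d+1}-1$ & exactly $2^{d+1}-1$\\
randomized & between $2^d+1$ and $2^{d+1}-1$ & $\Theta(d)$
\end{tabular}
\end{center}

Thus neither randomization nor averaging helps much alone, while together they give an exponential saving. The lower bounds allow the learner to choose its evaluations adaptively and to combine them in any way. The upper bounds count all evaluations, including those used for updates, and come with mistake bounds that depend only on $d$.

The deterministic learner with $2^{d+1}-1$ evaluations is very simple, but our bound on its mistakes is doubly exponential. The randomized learner has no such drawback. For any fixed $\delta>0$, it makes $O((3+\delta)^d)$ mistakes in the entire game and $O(dT+10^d)$ evaluations in the first $T$ rounds, both in expectation. The base of the mistake bound cannot go below $3$, since the adversary of~\cite{ks}, with labels chosen by coin tosses, forces $\Omega(3^d)$ expected mistakes.

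The obvious use of randomness is to replace a large vote by a sample. But a sample of fixed size errs with a fixed probability in every round. To make the errors summable in this way, round $r$ needs about $\log r$ voters, which eventually exceeds the size of the full vote. Our learner instead checks the sample against a hierarchy of \emph{guards}, which are sets of functions that become larger and more reliable for as long as the adversary does not refute them.

Two quantitative questions remain.
\begin{open}
Can a deterministic learner with $2^{d+1}-1$ evaluations per round make only $2^{O(d)}$ mistakes? What is the exact cost of the worst round for randomized learners?
\end{open}

\paragraph*{Applications.}
A \emph{weak consistency oracle}~\cite{dg} only tells whether a given sample is realizable by $H$. Attias, Hanneke and Ramaswami~\cite{ahr} gave a deterministic learner with $2^{O(d)}$ mistakes that makes $T\cdot 2^{O(d)}$ calls to this oracle in $T$ rounds. Our randomized learner needs $O(dT+10^d)$ calls in expectation (Corollary~\ref{cor_weak}).

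\paragraph*{Organization.}
Section~\ref{sec_prel} collects standard facts. Section~\ref{sec_model} defines the model and proves the deterministic lower bound, which is matched in Section~\ref{sec_det}. Section~\ref{sec_rand} presents the randomized algorithm, and Section~\ref{sec_lower} proves the two randomized lower bounds.

\section{Preliminaries}
\label{sec_prel}

The domain $X$ is infinite, and we assume that it contains $\mathbb N=\{1,2,\ldots\}$. We write $[n]=\{1,\ldots,n\}$. An \emph{example} is a pair $(x,y)\in X\times\{0,1\}$. A function $f\colon X\to\{0,1\}$ is \emph{right} on it if $f(x)=y$, and \emph{wrong} otherwise.

Take a complete binary tree with an element of $X$ at each inner node, where the two edges below a node carry the labels $0$ and $1$. Every path from the root to a leaf spells a sequence of examples. A non-empty set $H$ of functions \emph{shatters} the tree if for each such sequence some function in $H$ is right on all of it. The Littlestone dimension $\ldim(H)$ is the largest depth of a shattered tree. When functions are indexed, the dimension of a set of indices means the dimension of the corresponding set of functions. The following is immediate from the definition.

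\begin{prop}
\label{prop_basic}
Let $A,B$ be non-empty sets of functions. Then $\ldim(A)\le\log_2|A|$. If on some example all functions in $A$ are wrong and all functions in $B$ are right, then
\[\ldim(A\cup B)\ge\min\{\ldim(A),\ldim(B)\}+1.\]
\end{prop}

We also use L\'evy's extension of the Borel--Cantelli lemma~\cite[Theorem 12.15]{williams}.

\begin{prop}
\label{prop_levy}
Let $\mathcal F_1\subseteq\mathcal F_2\subseteq\ldots$ be $\sigma$-algebras and let $E_r\in\mathcal F_{r+1}$ be events. Almost surely, finitely many $E_r$ occur if and only if $\sum_r\Pr[E_r\mid\mathcal F_r]<\infty$.
\end{prop}

\section{The model and a simple lower bound}
\label{sec_model}

Fix $d\ge1$, known to both players, and put $m=2^d$. We use the game of~\cite{ks}, except that Learner sees the functions only through evaluations, as in~\cite{assos}. Adversary first fixes a function $f_0\colon X\to\{0,1\}$. Round $r=1,2,\ldots$ goes as follows:
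\begin{itemize}
\item Adversary fixes an example $(x_r,y_r)$ and shows $x_r$;
\item Learner predicts $\widehat y_r\in\{0,1\}$, which is a \emph{mistake} if $\widehat y_r\ne y_r$;
\item Adversary shows $y_r$ and fixes a function $f_r$ that is right on all examples so far.
\end{itemize}
Adversary must play so that $\ldim(\{f_0,\ldots,f_r\})\le d$ for all $r$. It may use everything that happened in earlier rounds, including Learner's coin tosses. We call the latest $f_r$ the \emph{current function}. Taking it corresponds to a call to the consistent oracle.

Learner refers to functions by their indices. At any moment it may \emph{evaluate} a function that is already fixed on an input that is already shown. The \emph{cost} $c_r$ of round $r$ is the number of evaluations made in it. Other computation is not counted. The \emph{average cost} against a given Adversary is $\limsup_{T\to\infty}\mathbb E[c_1+\ldots+c_T]/T$. Learner is \emph{successful} if against every Adversary it almost surely makes finitely many mistakes.

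\medskip

All our lower bounds use adversaries of one form. A \emph{script} is a sequence of triples $(n_r,S_r,y_r)$, $r\in\mathbb N$, where $y_r\in\{0,1\}$, $S_r\subseteq[n_r]$, $n_1=1$ and $n_{r+1}\in\{n_r,n_r+1\}$. We require that $n_{r+1}=n_r+1$ whenever $n_r\in S_r$. The script defines functions $g_1,g_2,\ldots$ and $g_*$, all equal to $0$ outside $\mathbb N$, by
\[g_*(r)=y_r,\qquad g_i(r)=\begin{cases}1-y_r& \text{if } i\in S_r,\\ y_r&\text{otherwise.}\end{cases}\]
Adversary plays $x_r=r$ and $f_r=g_{n_{r+1}}$. This function is right on the first $r$ examples, because $n_{r+1}$ belongs to none of $S_1,\ldots,S_r$. So $g_1,\ldots,g_{n_r}$ are the functions available for the $r$th prediction, and $S_r$ lists the wrong ones. The script is \emph{legal} if $H=\{g_*,g_1,g_2,\ldots\}$ has Littlestone dimension at most $d$.

\begin{lemma}
\label{lem_script}
Let $t,u\ge1$. If $|S_{r_1}\cap\ldots\cap S_{r_t}|\le u$ for all $r_1<\ldots<r_t$, then $\ldim(H)\le t+\lfloor\log_2u\rfloor$. In particular, a script is legal if $|S_r|\le m-1$ for all $r$.
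\end{lemma}
\begin{proof}
Suppose $H$ shatters a tree of depth $t+\ell$. The inputs along any path are distinct elements of $\mathbb N$. Go down $t$ steps from the root, always taking the label opposite to that of $g_*$. At most $u$ functions of $H$ agree with these $t$ labels. They shatter a tree of depth $\ell$, so $\ell\le\log_2u$. For the second claim, take $t=1$ and $u=m-1$.
\end{proof}

\begin{prop}
\label{prop_detlower}
For every deterministic Learner there is a legal script on which every round contains a mistake or costs at least $2^{d+1}-1$. Hence a successful deterministic Learner can be made to pay at least $2^{d+1}-1$ in all but finitely many rounds.
\end{prop}
\begin{proof}
We set $n_r=r$ and write the script while simulating Learner. In round $r$, the first $2m-2$ different functions that it evaluates on $x_r$ before predicting receive the values $0,1,0,1,\ldots$ in turn. If it predicts without evaluating any further function on $x_r$, we set $y_r=1-\widehat y_r$. Otherwise the round costs at least $2m-1$, and we set $y_r=0$. All remaining functions receive the value $y_r$. In both cases $|S_r|\le m-1$, so the script is legal.
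\end{proof}

\section{The deterministic algorithm}
\label{sec_det}

The bound of Proposition~\ref{prop_detlower} is exact.

\begin{theorem}
\label{thm_det}
For every $d\ge1$ there is a deterministic Learner that makes at most $2^{d+1}-1$ evaluations in each round and at most $2^{O(d\cdot4^d)}$ mistakes.
\end{theorem}

\begin{proof}
Learner tries all majority votes of size $2m-1$ among the functions it has collected, and takes a new function when all of them have failed (Algorithm~\ref{alg_det}).

\begin{algorithm}
\caption{\texttt{TryAllVotes}}\label{alg_det}
\For{$n:=1,2,3,\ldots$}{
$g_n:=$ the current function\;
\ForEach{$(i_1,\ldots,i_{2m-1})\in[n]^{2m-1}$}{
predict by the majority of $g_{i_1},\ldots,g_{i_{2m-1}}$ until a mistake occurs\;}}
\end{algorithm}

We will show that the collected functions have the following property, which limits their number.

\begin{definition}
Let $0<\varepsilon\le1$. Functions $g_1,\ldots,g_n$ form an \textbf{$\varepsilon$-chain} if for every $j<n$ and every non-empty $R\subseteq[j]$ there is an example on which $g_{j+1},\ldots,g_n$ are right, while $g_i$ is wrong for at least $\varepsilon|R|$ indices $i\in R$.
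\end{definition}

The next lemma is a fractional version of the usual binary search that turns thresholds into a shattered tree~\cite{hodges}.

\begin{lemma}
\label{lem_chain}
An $\varepsilon$-chain of Littlestone dimension at most $d$ has length less than $2(1+1/\varepsilon)^d$.
\end{lemma}
\begin{proof}
Put $N_0=0$ and $N_{k+1}=(1+1/\varepsilon)N_k+1$, so that $N_{d+1}<2(1+1/\varepsilon)^d$. We show by induction that an $\varepsilon$-chain longer than $N_k$ has dimension at least $k$. This is clear for $k=0$. Let the length be $n>N_{k+1}$ and put $j=\lfloor N_k/\varepsilon\rfloor+1$. Then $\varepsilon j>N_k$ and $n-j>N_k$. The example given by the definition for $R=[j]$ has more than $N_k$ wrong functions and more than $N_k$ right ones. A subsequence of an $\varepsilon$-chain is an $\varepsilon$-chain, so both groups have dimension at least $k$. Now apply Proposition~\ref{prop_basic}.
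\end{proof}

The exact number of voters comes from the following lemma.

\begin{lemma}
\label{lem_vote}
Let $(g_i)_{i\in R}$ be a finite non-empty family of Littlestone dimension at most $d$, and let $E$ be a finite set of examples. Suppose that on each example in $E$ fewer than $16^{-m}|R|$ members of the family are wrong. Then the majority of some $2m-1$ members, repetitions allowed, is right on all of $E$.
\end{lemma}
\begin{proof}
For $e\in E$, let $S_e\subseteq R$ consist of the indices that are wrong on $e$. Given a tuple $(i_1,\ldots,i_m)\in R^m$, say that $Z\subseteq[m]$ is \emph{realized} if $Z=\{a: i_a\in S_e\}$ for some $e\in E$. Call the tuple \emph{free} if every $Z$ is realized.

A free tuple has dimension at least $d$, by Assouad's argument~\cite{assouad}. Identify the $m$ positions with $\{0,1\}^d$. For each of the $d$ coordinates, take an example realizing the set of positions where this coordinate is $1$. On the resulting $d$ inputs the functions of the tuple show all $2^d$ patterns.

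We first find $R'\subseteq R$ with $|R'|\ge|R|/2$ that contains no free tuple. If $R$ contains none, take $R'=R$. Otherwise, a free tuple lies inside some $S_e$, so $\ldim(S_e)\ge d$. By Proposition~\ref{prop_basic}, the set $R'=R\setminus S_e$ has dimension less than $d$, and so it is as required. Note that a uniformly random element of $R'$ falls into any given $S_e$ with probability at most $2\cdot16^{-m}$.

Draw $i_1,\ldots,i_m$ independently and uniformly from $R'$. We claim that
\begin{equation}
\label{eq_cover}
\Pr[\{i_1,\ldots,i_m\}\subseteq S_e\text{ for some }e\in E]\le4^{-m}.
\end{equation}
Order $E$ arbitrarily. For $a\in[m]$ and $Z\subseteq[m]\setminus\{a\}$, let $e(a,Z)$ be the first example $e$, if any, with $\{b\ne a: i_b\in S_e\}=Z$. It does not depend on $i_a$. Hence the probability that it exists and $i_a\in S_{e(a,Z)}$ is at most $2\cdot16^{-m}$.

Suppose the event in \eqref{eq_cover} occurs, so $[m]$ is realized. The tuple is not free, so there are an inclusion-maximal set $Z$ that is not realized and a position $a\notin Z$. Since $Z\cup\{a\}$ is realized, $e(a,Z)$ exists. Since $Z$ is not, $i_a\in S_{e(a,Z)}$. There are $m2^{m-1}$ pairs $(a,Z)$, and $m2^m\cdot16^{-m}\le4^{-m}$, which proves \eqref{eq_cover}.

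Finally, draw $2m-1$ indices from $R'$ in the same way. If their majority is wrong on $e$, then some $m$ of them lie in $S_e$. By \eqref{eq_cover}, the probability that this happens for some $e\in E$ is at most $\binom{2m-1}{m}4^{-m}<1$.
\end{proof}

Suppose the algorithm has collected $g_1,\ldots,g_n$. Take $j<n$ and a non-empty $R\subseteq[j]$. Let $E$ be the set of examples on which mistakes were made in the $j$th iteration of the outer loop. Every majority of $2m-1$ functions with indices in $R$ is wrong somewhere on $E$. By Lemma~\ref{lem_vote}, on some example in $E$ at least $16^{-m}|R|$ of these functions are wrong. The functions $g_{j+1},\ldots,g_n$ were taken later, so they are right on it. Thus $g_1,\ldots,g_n$ is a $16^{-m}$-chain, and $n<N=2(1+16^m)^d$ by Lemma~\ref{lem_chain}. The number of mistakes is at most $N\cdot N^{2m-1}=2^{O(d\cdot4^d)}$.
\end{proof}

\section{The randomized algorithm}
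\label{sec_rand}

\begin{theorem}
\label{thm_rand}
Fix $\delta>0$. For every $d\ge1$ there is a randomized Learner such that, against every Adversary,
\begin{itemize}
\item the expected number of mistakes in the entire game is $O((3+\delta)^d)$;
\item for every $T$, the expected number of evaluations in the first $T$ rounds is $O(dT+10^d)$.
\end{itemize}
The hidden constants depend only on $\delta$. In round $r$, Learner evaluates functions only on $x_r$.
\end{theorem}

Learner keeps a \emph{committee}, which predicts well but is expensive to evaluate. Normally it looks only at a small sample of the committee, and the difficulty is to notice the rare rounds in which the sample is misleading. A second opinion from a recent function does this, unless Adversary keeps refuting recent functions. In that case the refuted functions accumulate into a large set. A sample from this set is a good third opinion, unless Adversary keeps refuting sizeable parts of such sets. Then these parts accumulate, and so on. Each step raises the guaranteed Littlestone dimension by $1/2$, so $O(d)$ opinions are enough.

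\begin{proof}[Proof of Theorem~\ref{thm_rand}]
We may assume $\delta\le0.1$. Choose $\eta\in(0,1/2)$ with $1+2(1-\eta)^{-3}<3+\delta$, and put
\[\theta=(1-\eta)/2,\qquad W=2\cdot16^{4(2d+1)}.\]
All distributions below are finitely supported on indices of Adversary's functions. For such a distribution $\mu$, let $|\mu|$ be the size of its support. In a given round, let $\err(\mu)$ be the probability that a function drawn from $\mu$ is wrong on the example of this round.

\medskip\noindent\textbf{The committee.}
The committee is the lazy multiplicative weights learner of Assos et al.~\cite{assos}. In phase $n$ it has members $g_1,\ldots,g_n$, where $g_1=f_0$. All weights are set to $1$ at the start of a phase, and $\nu$ denotes the distribution proportional to the weights. In a round with $\err(\nu)\ge\theta$, Learner may \emph{update} the committee by multiplying the weights of the wrong members by $1-\eta$. After $L_n=\lceil4\eta^{-2}\ln(n+1)\rceil$ updates the phase ends, and the current function joins as $g_{n+1}$.

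\begin{lemma}
\label{lem_committee}
The committee never has more than $2(3+\delta)^d$ members, and the number of updates never exceeds a bound $M=O((3+\delta)^d)$.
\end{lemma}
\begin{proof}
Consider a completed phase $n$, and let $g_i$ be wrong in $\ell_i$ of its updates. An update multiplies the total weight by at most $1-\eta\theta$, so $(1-\eta)^{\ell_i}\le n\exp(-\eta\theta L_n)$. We have $-\ln(1-\eta)\le\eta/(1-\eta)$ and $\ln n\le\eta^2\theta L_n$. Therefore $\ell_i\ge\varepsilon L_n$, where $\varepsilon=(1-\eta)^2\theta=(1-\eta)^3/2$. By averaging, for every non-empty $R\subseteq[n]$ there is an update of this phase in which at least $\varepsilon|R|$ members from $R$ are wrong. Later members are right on its example. So the members form an $\varepsilon$-chain, and by Lemma~\ref{lem_chain} there are fewer than $2(1+1/\varepsilon)^d$ of them. Each phase has $O(d)$ updates, and $1+1/\varepsilon<3+\delta$.
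\end{proof}

\noindent\textbf{The guards.}
Alongside the game, Learner runs $\build(2d+1,16)$, defined by the mutually recursive Algorithms~\ref{alg_build} and~\ref{alg_catch}. Rounds pass only during the waiting instruction of $\build(0,q)$. All other instructions are executed between rounds.

\begin{algorithm}
\caption{$\build(k,q)$}\label{alg_build}
\eIf{$k=0$}{
wait for $W$ rounds\;
\Return the point mass on the current function\;}{
\For{$i:=1$ \KwTo $q^4$}{$\beta_i:=\catch(k-1,q)$\;}
\Return $(\beta_1+\ldots+\beta_{q^4})/q^4$\;}
\end{algorithm}

\begin{algorithm}
\caption{$\catch(k,q)$}\label{alg_catch}
$\mu:=\build(k,q)$\;
\While{true}{
put $\mu$ on duty as a guard of level $k$ with parameter $q$\;
$\mu':=\build(k,q^2)$\;
take $\mu$ off duty\;
$\mu:=\mu'$, $q:=q^2$\;}
\end{algorithm}

A call of $\catch$ \emph{owns} the guards that it puts on duty. It returns only if its guard $\mu$ is \emph{caught} at the end of a round, by a rule given below. Then all calls nested in it are aborted, their guards and $\mu$ go off duty, and the call returns $\mu$ conditioned on the functions that were wrong in this round. A guard with parameter $q$ is \emph{heavy} in a round if $\err(\mu)\ge1/q$, and \emph{light} otherwise. Only heavy guards can be caught.

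At any time, at most one guard of each level $0,\ldots,2d$ is on duty. The guards on duty below a guard of level $k$ with parameter $q$ were all created inside the running call $\build(k,q^2)$. So their parameters are at least $q^2$. All parameters are at least $16$.

We first show that the outermost call never returns. The next definition is a weighted form of the advanced sets of Kozachinskiy and Steifer~\cite{ks}, which correspond to uniform distributions and $q=2$. The two cases in the proof of Proposition~\ref{prop_adv} are theirs as well.

\begin{definition}
A distribution $\mu$ is \textbf{$(\gamma,q)$-advanced} if every non-empty subset $A$ of its support satisfies $\ldim(A)\ge\gamma+\frac14\log_q\mu(A)$.
\end{definition}

\begin{prop}
\label{prop_adv}
Any output of $\build(k,q)$ is $(k/2,q)$-advanced, and any output of $\catch(k,q)$ is $(k/2-1/4,q)$-advanced.
\end{prop}
\begin{proof}
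We use induction on $k$. A point mass is $(0,q)$-advanced.

Assume the claim for $\build(k,\cdot)$. An output $\beta$ of $\catch(k,q)$ is a $(k/2,p)$-advanced distribution $\mu$, for some $p\ge q$, conditioned on an event of probability at least $1/p$. For non-empty $A$ in the support of $\beta$ we have $\mu(A)\ge\beta(A)/p$. Hence
\[\ldim(A)\ge\tfrac k2-\tfrac14+\tfrac14\log_p\beta(A)\ge\tfrac k2-\tfrac14+\tfrac14\log_q\beta(A),\]
where the last step uses $\beta(A)\le1$.

Now let $\mu$ be an output of $\build(k+1,q)$, and let $A$ be a non-empty subset of its support. Let $A_i$ be the part of $A$ in the support of $\beta_i$. Put $\gamma=k/2-1/4$, $\alpha=\mu(A)$ and $\alpha_i=\beta_i(A)$, so that $\alpha$ is the average of the $q^4$ numbers $\alpha_i$. We need $\ldim(A)\ge\gamma+\frac34+\frac14\log_q\alpha$.

If some $\alpha_i\ge q^4\alpha/2$, then $\alpha_i\ge q^3\alpha$, and already $\ldim(A_i)$ is large enough. Otherwise, the largest $\alpha_i$ contributes less than $\alpha/2$ to the average, so the second largest exceeds $\alpha/2\ge\alpha/q$. Thus there are $i<j$ such that both $A_i$ and $A_j$ have dimension at least $\gamma-\frac14+\frac14\log_q\alpha$. Consider the round after which $\beta_i$ was returned. On its example, all functions in $A_i$ are wrong. All functions in $A_j$ were taken later, so they are right. Proposition~\ref{prop_basic} finishes the proof.
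\end{proof}

The support of an output of $\build(2d+1,16)$ would have dimension at least $d+1/2$. So this call runs forever, and every round is spent waiting in exactly one call $\build(0,\cdot)$.

\medskip\noindent\textbf{One round.}
A \emph{verdict} of a distribution is the majority of the values on $x_r$ of an odd number of functions, drawn from it independently and afresh. Probabilities in this paragraph are conditional on the past and on $(x_r,y_r)$. Under this conditioning the verdicts of different distributions are independent.

For the committee, the sample size is the least odd $n\ge4\eta^{-2}\ln W$. By Hoeffding's inequality,
\begin{equation}
\label{eq_comm}
\text{if }\err(\nu)<\theta,\text{ then }\Pr[\text{the verdict of }\nu\text{ is wrong}]\le e^{-n\eta^2/2}\le W^{-2}.
\end{equation}
The \emph{gap} of a guard of level $k$ is $h=k-j$, where $j$ is the level of the next lower guard on duty, and $j=-1$ if there is none. For a guard with parameter $q$ and gap $h$, the sample size is the least odd $n\ge40h+4\log_qW$. Since $q\ge16$,
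\begin{equation}
\label{eq_guard}
\text{if the guard is light, then }\Pr[\text{its verdict is wrong}]\le2^nq^{-n/2}\le q^{-n/4}\le q^{-10h}/W.
\end{equation}
A guard is \emph{exposed} in a round if its verdict and the verdicts of all lower guards on duty are wrong. To \emph{inspect} a guard means to evaluate its whole support on $x_r$, which shows whether it is heavy. Algorithm~\ref{alg_round} describes a round.

\begin{algorithm}
\caption{\texttt{Round}}\label{alg_round}
receive $x_r$ and take the verdicts of $\nu$ and of all guards on duty\;
\eIf{all verdicts are equal}{predict their common value\;}{evaluate the whole committee and predict its weighted majority\;}
receive $y_r$\;
\If{some verdict was wrong}{evaluate the whole committee, unless already done, and update it if $\err(\nu)\ge\theta$\;}
inspect every exposed guard, and every other guard $\mu$ on duty with probability $1/|\mu|$\;
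\If{some inspected guard is heavy}{the one of highest level among them is caught\;}
\end{algorithm}

\medskip\noindent\textbf{Guards are rarely exposed.}
A guard may stay on duty for arbitrarily long. Nevertheless, the following holds.

\begin{prop}
\label{prop_exposed}
(a) Given the history up to the moment when a guard with parameter $q$ goes on duty, the expected number of rounds in which it is light and exposed is at most $1/q$.

(b) Given the history up to the start of a call of $\catch$, the expected number of rounds in which a guard owned by this call is exposed is at most $2$.
\end{prop}
\begin{proof}
Consider a call $C=\build(k,p)$. We define its \emph{direct} calls recursively. The call $C$ is direct. All calls of $\catch$ made by a direct $\build$ are direct. The call of $\build$ in line 1 of a direct $\catch$ is direct. Direct calls all start with parameter $p$. Hence there are at most $p^{4h}$ direct calls $\catch(k-h,p)$ for $1\le h\le k$, and at most $p^{4k}$ direct calls $\build(0,p)$. Each round during $C$ is of one of two kinds:
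\begin{enumerate}
\item[(i)] No guard created inside $C$ is on duty. Then the round is spent in a direct $\build(0,p)$. There are at most $Wp^{4k}$ such rounds.
\item[(ii)] Some guard created inside $C$ is on duty. Then the highest one is owned by a direct call of $\catch$.
\end{enumerate}

We prove (a) and (b) together, by induction on the level. Let $\mu$ be a guard of level $k$ with parameter $q$, and assume (b) for all levels below $k$. This guard is on duty during a single call $C=\build(k,q^2)$.

In a round of kind (i), the gap of $\mu$ is $k+1$. In a round of kind (ii), let $h$ be its gap. For $\mu$ to be exposed in such a round, the next lower guard must be exposed, and this guard is owned by one of at most $q^{8h}$ direct calls $\catch(k-h,q^2)$. By (b), for a given $h$ this happens in at most $2q^{8h}$ rounds in expectation. The verdict of $\mu$ is conditionally independent of the lower verdicts. So by \eqref{eq_guard}, the expected number of rounds in which $\mu$ is light and exposed is at most
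\[Wq^{8k}\cdot\frac{q^{-10(k+1)}}W+\sum_{h=1}^k2q^{8h}\cdot q^{-10h}\le q^{-10}+\frac2{q^2-1}\le\frac1q.\]
This proves (a) for level $k$.

The guards owned by a call $\catch(k,q)$ have parameters $q,q^2,q^4,\ldots$ By (a), they are light and exposed in at most $1/q+1/q^2+1/q^4+\ldots\le1$ rounds in expectation. If one of them is heavy and exposed, it is inspected, and then either it or a higher guard is caught. In both cases the call ends, so there is at most one such round. This proves (b) for level $k$.
\end{proof}

\noindent\textbf{The number of mistakes.}
In a round with a mistake, some verdict is wrong. If moreover $\err(\nu)\ge\theta$, the committee is updated. So there are at most $M$ such mistakes.

If $\err(\nu)<\theta$, the weighted majority of the committee is right. A mistake then requires that the verdict of $\nu$ is wrong, and also that either no guard is on duty or the highest guard is exposed. Apply the division into kinds (i) and (ii) to the outermost call $\build(2d+1,16)$. By Proposition~\ref{prop_exposed}(b), the expected number of rounds satisfying the condition on the guards is at most
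\[W\cdot16^{4(2d+1)}+\sum_{h=1}^{2d+1}2\cdot16^{4h}\le W^2/2+2W\le W^2.\]
By \eqref{eq_comm} and conditional independence, these rounds contain at most one mistake with $\err(\nu)<\theta$ in expectation. The expected total is at most $M+1=O((3+\delta)^d)$.

\medskip\noindent\textbf{The number of evaluations.}
In any round, the gaps add up to at most $2d+1$. The binary logarithms of the parameters, from the highest guard down, are at least $4,8,16,\ldots$ Hence the verdicts of the guards cost at most
\[42(2d+1)+4\log_2W\cdot\left(\tfrac14+\tfrac18+\ldots\right)=O(d).\]
The verdict of the committee costs $O(d)$ as well.

Let $\mathcal G$ be the set of guards that are on duty in at least one of the first $T$ rounds. Each index in the support of such a guard was returned by a completed call $\build(0,\cdot)$, and there are at most $T/W$ of these calls. Different guards of the same level are built in disjoint periods of time. Therefore, in every play,
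\begin{equation}
\label{eq_size}
\sum_{\mu\in\mathcal G}|\mu|\le(2d+1)T/W.
\end{equation}
The size of a guard is known when it goes on duty. By Proposition~\ref{prop_exposed}(a), it is then exposed at most twice in expectation, since it can be heavy and exposed only once. So by \eqref{eq_size}, inspections of exposed guards cost $O(dT)$ in expectation. Random inspections cost at most one evaluation per guard and round in expectation, which is again $O(dT)$.

It remains to count the rounds in which the whole committee is evaluated. Each costs at most $2(3+\delta)^d\le W$, and in each some verdict is wrong. Those with $\err(\nu)\ge\theta$ are updates, so together they cost $O((3+\delta)^{2d})=O(10^d)$. Every other such round is of one of three types.
\begin{itemize}
\item The verdict of $\nu$ is wrong. By \eqref{eq_comm}, there are at most $T/W^2$ such rounds in expectation.
\item The verdict of a light guard is wrong. By \eqref{eq_guard}, there are at most $(2d+1)T/W$ such rounds in expectation.
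\item Some guard $\mu$ is heavy. Whenever $\mu$ is heavy, it is inspected with probability at least $1/|\mu|$, and then it goes off duty. So it is heavy in at most $|\mu|$ rounds in expectation. By \eqref{eq_size}, there are at most $(2d+1)T/W$ such rounds in expectation.
\end{itemize}
These rounds cost $O(dT)$ in expectation, which completes the proof.
\end{proof}

\subsection*{Implementation with a weak consistency oracle}

\begin{corollary}
\label{cor_weak}
Suppose that $\ldim(H)\le d$, that the examples are realizable by $H$ at all times, and that Learner can only ask whether a given finite sample is realizable by $H$. For every fixed $\delta>0$, it can achieve $O((3+\delta)^d)$ expected mistakes with $O(dT+10^d)$ expected questions in the first $T$ rounds, for all $T$.
\end{corollary}
\begin{proof}
We construct the functions lazily, following the reduction in~\cite{ahr}. Represent $f_i$ by a realizable sample $\sigma_i$, initially the first $i$ examples. In round $r$, declare the value of $f_i$ on $x_r$ to be $0$ if $\sigma_i\cup\{(x_r,0)\}$ is realizable, and $1$ otherwise. If the algorithm of Theorem~\ref{thm_rand} needs this value, we find it with one question and add it to $\sigma_i$, which stays realizable.

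The declared values are determined before the coin tosses of round $r$. So all probability estimates hold, with $\err$ defined by these values. Lemma~\ref{lem_committee} and Proposition~\ref{prop_adv} use only values recorded in the samples $\sigma_i$, because the committee is fully evaluated before an update and a guard is inspected before it is caught. At any moment we can therefore apply them to arbitrary extensions of the $\sigma_i$ to functions in $H$.
\end{proof}

\section{The randomized lower bounds}
\label{sec_lower}

We first show that the average cost in Theorem~\ref{thm_rand} is optimal up to a constant factor.

\begin{theorem}
\label{thm_avg}
Let $d\ge8$. For every successful randomized Learner there is a legal script on which its average cost is at least $\lfloor d-2\log_2d\rfloor$.
\end{theorem}
\begin{proof}
\textbf{The strategy of Adversary.}
Put $t=\lfloor d-2\log_2d\rfloor\ge2$ and $s=t-1$. We choose a random script with $n_r=r$. The label $y_r$ is a fair coin, and each $i\in[r]$ belongs to $S_r$ with probability $\varepsilon_r=\frac12r^{-1/s}$. All these choices are independent.

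\medskip\noindent\textbf{The dimension.}
We use the standard first moment bound for complete bipartite subgraphs. Put $u=s(s+2)$. The probability that some $t$ of the sets $S_r$ have $u$ common elements is at most
\begin{align*}
\sum_{r_1<\ldots<r_t}r_1^u\prod_{a=1}^t\varepsilon_{r_a}^u
&\le2^{-tu}\sum_{r\ge1}r^{u-(s+2)}\Big(\sum_{j>r}j^{-(s+2)}\Big)^s\\
&\le2^{-tu}\sum_{r\ge1}r^{u-(s+2)-s(s+1)}=2^{-tu}\sum_{r\ge1}r^{-2}<\tfrac12.
\end{align*}
If this does not happen, Lemma~\ref{lem_script} gives $\ldim(H)\le t+\log_2u\le t+2\log_2t\le d$. So the script is legal with probability more than $1/2$. On illegal scripts we extend the strategy of Learner arbitrarily.

\medskip\noindent\textbf{The mistakes.}
Let $\mathcal F_r$ be generated by all coins of Learner, the first $r-1$ triples of the script, and the values on $x_r$ that Learner reads before its $r$th prediction. Let $b_r\le c_r$ be the number of different functions whose values on $x_r$ it has read by then. Given either value of $y_r$, the observed answers have probability between $\varepsilon_r^{b_r}$ and $1$. By Bayes' rule, each label has probability at least $\varepsilon_r^{b_r}/2$ given $\mathcal F_r$. Therefore,
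\[b_r\le s\quad\Longrightarrow\quad\Pr[\widehat y_r\ne y_r\mid\mathcal F_r]\ge\frac{\varepsilon_r^s}2=\frac1{2^{s+1}r}.\]
Let $D=\{r:b_r\le s\}$. By Proposition~\ref{prop_levy}, almost surely either there are infinitely many mistakes or $\sum_{r\in D}1/r<\infty$. By Fubini's theorem, we can fix a legal script on which this holds almost surely over the coins.

Learner is successful, so on this script the sum is almost surely finite. Then $D$ has density zero, because $|D\cap[T]|/T\le T_0/T+\sum_{r\in D,\,r>T_0}1/r$ for every $T_0$. Each round outside $D$ costs at least $t$. By Fatou's lemma, the average cost is at least $t$.
\end{proof}

Finally, the occasional expensive rounds of our algorithm cannot be avoided.

\begin{theorem}
\label{thm_cap}
For every $d\ge1$, no randomized Learner that makes at most $2^d$ evaluations in each round is successful.
\end{theorem}
\begin{proof}
\textbf{The strategy of Adversary.}
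Let $\mathcal S_n$ consist of the set $\{n\}$ and all subsets of $[n-1]$ of size at most $m-1$. In round $r$, choose $(S_r,y_r)$ uniformly from $\mathcal S_{n_r}\times\{0,1\}$. Put $n_{r+1}=n_r+1$ if $S_r=\{n_r\}$, and $n_{r+1}=n_r$ otherwise. By Lemma~\ref{lem_script}, the script is always legal.

\medskip\noindent\textbf{One round.}
Fix all coins of Learner and the first $r-1$ triples, and write $n=n_r$. The prediction is now computed by a decision tree that reads at most $m$ of the bits $g_1(r),\ldots,g_n(r)$. We may assume that it never reads a bit twice. We claim that it errs for at least one choice of $(S_r,y_r)$. It suffices to find two choices with different labels on which it sees the same answers.

Run the tree on the choice $(\{n\},0)$, for which $g_n(r)=1$ and all other bits are $0$. Let $A$ be the set of indices other than $n$ that it reads. If $|A|\le m-1$, it sees the same answers on $(A,1)$. Otherwise, it reads $m$ indices $a_1,\ldots,a_m<n$, in this order. Then on both $(\{a_m\},0)$ and $(\{a_1,\ldots,a_{m-1}\},1)$ it reads the same $m$ indices, sees $0,\ldots,0,1$, and has to stop.

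\medskip\noindent\textbf{The mistakes.}
Given the coins and the past, round $r$ thus contains a mistake with probability at least $1/(2|\mathcal S_{n_r}|)$, while $n_r$ increases with probability $1/|\mathcal S_{n_r}|$. Each value of $n_r$ is almost surely left eventually, so there are infinitely many increases. Proposition~\ref{prop_levy} gives $\sum_r1/|\mathcal S_{n_r}|=\infty$ almost surely, and a second application gives infinitely many mistakes almost surely. By Fubini's theorem, the same holds on some fixed script.
\end{proof}

\end{document}
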